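# The Cost of Mixing Potential and Hamiltonian Dynamics in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of a differentiable game is the sum of a symmetric (potential) and an antisymmetric (Hamiltonian) component. This paper determines how hard it is to find a stable fixed point when both are present. Suppose the symmetric component has spectrum in $[\mu,L]$, with $L\ge2\mu>0$, and the antisymmetric component has norm at most $B$. The number of queries needed to reach relative accuracy $\epsilon$ is then
$$\Theta\left(\left(\sqrt{\frac L\mu}+\frac B\mu+\frac{\sqrt{LB}}{\mu}\right)\log\frac1\epsilon\right).$$
The first two terms are the known costs of the separate components. The third is the cost of their interaction. Our algorithm uses only gradients, converges globally, and applies to any number of players. Our lower bound holds for randomized algorithms that see derivatives of every order, and already for two-player zero-sum games. For zero-sum games we also allow the players different curvatures. This closes the gap between the upper bound of Wang and Li and the lower bound of Zhang, Hong and Zhang for strongly-convex–strongly-concave minimax optimization.

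## 1. Introduction

Many learning systems consist of modules that descend different losses. Their joint dynamics rotate as well as descend, so the theory of optimizing one objective does not apply. Balduzzi et al. (2018) separated the two effects by writing the game Hessian as $H=S+A$, with $S$ symmetric and $A$ antisymmetric. They proposed *symplectic gradient adjustment* (SGA), which replaces the simultaneous gradient $\xi$ by $\xi_\lambda=\xi+\lambda A^\top\xi$. Their main guarantee for general games is their theorem 5: if $S\succeq0$ has spectrum in $[\mu,L]$ and $0<\lambda<4/(L-\mu)$, then following $-\xi_\lambda$ does not increase $\mathcal H=\frac12\|\xi\|^2$.

That theorem supplies a direction of progress but no rate. This paper finds the optimal rate in terms of the same decomposition.

**Background and problem description.** Assume $\mu I\preceq S\preceq LI$ and $\|A\|\le B$ everywhere, and omit factors of $\log(1/\epsilon)$. If $A=0$, momentum finds the fixed point with $O(\sqrt{L/\mu})$ gradients. If $S=\mu I$, the extragradient method needs $O(1+B/\mu)$. It is natural to guess that a general game costs the sum of the two.

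The obstacle is that $S$ and $A$ need not be Jacobians of vector fields when the game is not quadratic, so an algorithm cannot treat them separately. For general games, the best global bound we know of is the extragradient bound $(L+B)/\mu$, which gains nothing from $B$ being much smaller than $L$.

**Outline and summary of main contributions.** Section 2 finds the exact range of $\lambda$ in the SGA guarantee and constructs an approximate potential for any game in our class. Section 3 uses this potential to prove the upper bound, theorem 5. Section 4 proves the matching lower bound, theorem 7, which shows that the natural guess is false. Both are expressed through
$$Q(\mu,L,B):=\frac{\sqrt{(L+B)(\mu+B)}}{\mu}\asymp\sqrt{\frac L\mu}+\frac B\mu+\frac{\sqrt{LB}}\mu .$$

| Games | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $n$-player | $\sqrt{L/\mu}+B/\mu$ | $(L+B)/\mu$ | $\Theta(Q)$ |
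| two-player zero-sum | $\sqrt{L/\mu}+B/\mu$ | $Q$ times logarithms | $\Theta(Q)$ |

For example, take $L/\mu=k^2$ and $B/\mu=k$. The earlier bounds for $n$-player games are $k$ and $k^2$, and the answer is $k^{3/2}$. Theorems 6 and 7 extend the second row to players with different curvatures. Corollary 11 treats $\mu=0$.

**Caveat.** The bounds on $S$ and $A$ are assumed to hold globally and to be known to the algorithm. Indefinite $S$ is not considered. Optimality refers to dimension-free bounds: the hard games have very large dimension, and no bound is imposed on their third derivatives.

**Related work.** SGA was found independently by Gemp & Mahadevan (2018). Letcher et al. (2019) proved local convergence. Vater et al. (2025) gave parameter bounds, with global convergence for quadratic games, and Foglia et al. (2026) proved local convergence of a multi-player secant variant. Azizian et al. (2020) obtained local acceleration from the shape of the Hessian's spectrum.

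The closest work is Wang & Li (2020). For two-player zero-sum games they reach our upper bound up to polylogarithmic factors, by adding regularization of size $B$ and alternating best responses. We borrow that choice of regularization. Their inner solver needs the blocks coupling the players to be small, which does not follow from $\|A\|\le B$ in a general game. The earlier lower bound is due to Zhang et al. (2022) and Ibrahim et al. (2020). Wang & Li nearly attain it on quadratic zero-sum games, so a zero-sum proof of theorem 7 needs a nonquadratic construction.

Additive rates are known when the problem comes already split into a potential and a monotone coupling, each with its own oracle (Chen et al., 2017; Jin et al., 2022; Chen & Wei, 2023; Nguyen et al., 2026). Theorem 7 shows that such rates are impossible from the losses alone. Other techniques are credited where they are used.

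**Notation.** Unmarked norms are Euclidean or operator norms. We write $a\asymp b$ when $a/b$ lies between positive universal constants. Longer proofs are in appendix A.

## 2. The structure of stable games

A game has $n$ players with $C^2$ losses $\ell_i$ on $\mathbb R^d$, each controlling a block of coordinates. The simultaneous gradient $\xi$ stacks the gradient of each loss with respect to its own block. The Hessian $H$ is the Jacobian of $\xi$, with components $S=\frac12(H+H^\top)$ and $A=\frac12(H-H^\top)$.

**Definition 1.** A game, or any $C^1$ vector field, has **type** $(\mu,L,B)$ if $\mu I\preceq S(w)\preceq LI$ and $\|A(w)\|\le B$ for all $w$.

Such a field is $(L+B)$-Lipschitz and satisfies $\langle\xi(w)-\xi(v),w-v\rangle\ge\mu\|w-v\|^2$. Unless stated otherwise $\mu>0$. There is then a unique fixed point $w^*$, meaning a zero of $\xi$. It is stable, it is a Nash equilibrium, and $\|\xi(w)\|\ge\mu\|w-w^*\|$.

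For $\sigma>0$, the regularized field $\xi(w)+\sigma(w-c)$ has type $(\mu+\sigma,L+\sigma,B)$. Its zero $p$ satisfies $\sigma\langle c-p,p-w^*\rangle=\langle\xi(p),p-w^*\rangle\ge0$, so
$$\|c-p\|^2+\|p-w^*\|^2\le\|c-w^*\|^2.\tag{1}$$
This also holds when $\mu=0$, for any fixed point $w^*$.

### 2.1. Warmup: the exact range of SGA

The threshold $4/(L-\mu)$ can be raised whenever $\mu>0$.

**Proposition 1.** *Let $0\le\mu<L$ and $\lambda^*=4/(\sqrt L-\sqrt\mu)^2$. If $\mu I\preceq S\preceq LI$ and $\lambda\ge0$, then*
$$\langle\xi_\lambda,\nabla\mathcal H\rangle\ge(1-\lambda/\lambda^*)\,\xi^\top S\xi .$$
*For every $\lambda>\lambda^*$, the left side is negative somewhere in a quadratic game with these bounds on $S$.*

*Proof.* Normalize $\|\xi\|=1$. Put $s=\xi^\top S\xi$, $u=S\xi-s\xi$ and $v=A^\top\xi$. Since $v\perp\xi$ and $\nabla\mathcal H=S\xi+v$,
$$\langle\xi_\lambda,\nabla\mathcal H\rangle=s+\lambda\langle v,u\rangle+\lambda\|v\|^2\ge s-\tfrac\lambda4\|u\|^2.$$
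The inequality $(LI-S)(S-\mu I)\succeq0$ gives the Bhatia–Davis bound
$$\|u\|^2\le(L-s)(s-\mu)=(\sqrt L-\sqrt\mu)^2s-(s-\sqrt{L\mu})^2,$$
which proves the first claim.

Both displays are equalities for $S=\operatorname{diag}(\mu,L)$ and $A=\frac12(u\xi^\top-\xi u^\top)$. For $\lambda>\lambda^*$, choosing $s>0$ close enough to $\sqrt{L\mu}$ makes the result negative. Every affine field on $\mathbb R^2$ comes from a quadratic two-player game. $\square$

No choice of $\lambda$ makes SGA optimal, since in a potential game it is plain gradient descent. To add momentum, we need a substitute for the potential.

### 2.2. A radial Helmholtz decomposition

Translate so that $w^*=0$, and integrate $\xi$ along rays:
$$\phi(w):=\int_0^1\langle\xi(tw),w\rangle\,dt .$$
This is the construction in the Poincaré lemma. It is used only in the analysis.

**Lemma 2** (approximate potential). *If $\xi$ has type $(\mu,L,B)$, then*
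$$\tfrac\mu2\|w\|^2\le\phi(w)\le\langle\xi(w),w\rangle.\tag{2}$$
*Moreover, whenever $\|u\|,\|v\|\le R$,*
$$-BR\|v-u\|\le\phi(v)-\phi(u)-\langle\xi(u),v-u\rangle\le\tfrac L2\|v-u\|^2+BR\|v-u\|.\tag{3}$$

*Proof.* The integrand defining $\phi$ vanishes at $t=0$ and has derivative at least $\mu\|w\|^2$. This gives (2). Using $H^\top=H-2A$,
$$\nabla\phi(w)=\int_0^1\big[\xi(tw)+tH(tw)^\top w\big]dt=\xi(w)-\int_0^12tA(tw)w\,dt,$$
so $\|\nabla\phi(w)-\xi(w)\|\le B\|w\|$. Hence $\phi(v)-\phi(u)$ is within $BR\|v-u\|$ of the line integral of $\xi$ along the segment from $u$ to $v$. That integral exceeds $\langle\xi(u),v-u\rangle$ by between $0$ and $\frac L2\|v-u\|^2$, because $0\preceq S\preceq LI$. $\square$

The error in (3) is proportional to the length of the step. It therefore stays under control over the many short steps of a momentum method.

### 2.3. Zero-sum games

Let $\ell_1=f(x,y)=-\ell_2$. Then $S=\operatorname{diag}(\nabla^2_{xx}f,-\nabla^2_{yy}f)$ and $\|A\|=\|\nabla^2_{xy}f\|$.

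**Definition 2.** A zero-sum game has **type** $(\mu_x,\mu_y,L_x,L_y,B)$, where $\mu_x,\mu_y>0$, if everywhere
$$\mu_xI\preceq\nabla^2_{xx}f\preceq L_xI,\qquad\mu_yI\preceq-\nabla^2_{yy}f\preceq L_yI,\qquad\|\nabla^2_{xy}f\|\le B.$$

We measure errors in the norm $\|w\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. With $\kappa_x=L_x/\mu_x$, $\kappa_y=L_y/\mu_y$ and $\kappa_{xy}=B/\sqrt{\mu_x\mu_y}$, set
$$Q_2:=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}.$$
Relative errors and $Q_2$ are unchanged by rescaling $x$, $y$ or $f$, and by exchanging the players. In proofs we therefore assume $L_x=L_y=L$ and $\mu_x\le\mu_y$. Then
$$Q_2^2\asymp\frac L{\mu_x}+\frac{B^2}{\mu_x\mu_y}+\frac{LB}{\mu_x\mu_y}\asymp\frac{(L+B)(\mu_y+B)}{\mu_x\mu_y}.\tag{4}$$

## 3. Algorithms

The *cost* of an algorithm is the number of times it evaluates $\xi$. A *halving routine* maps any starting point $w_0$ to a point at most half as far from $w^*$. For $\epsilon\in(0,\frac12]$, an *$\epsilon$-solution from $w_0$* is a point $w$ with
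$$\|\xi(w)\|\le\epsilon\mu\|w_0-w^*\|.$$
In particular, it satisfies $\|w-w^*\|\le\epsilon\|w_0-w^*\|$.

### 3.1. Nearly potential games

Let $a_k=k/(2L)$ and $s_k=a_1+\dots+a_k$, with $s_0=0$. Starting from $z_0=w_0$, run the following standard form of Nesterov's accelerated method:
$$v_k=\frac{s_{k-1}w_{k-1}+a_kz_{k-1}}{s_k},\qquad z_k=z_{k-1}-a_k\xi(v_k),\qquad w_k=\frac{s_{k-1}w_{k-1}+a_kz_k}{s_k}.$$
Output $w_N$, where $N$ is the first index with $s_N\ge8/\mu$.

**Lemma 3** (momentum tolerates weak rotation). *If $B\le\mu/256$, this is a halving routine of cost $O(\sqrt{L/\mu})$.*

### 3.2. From small distances to small gradients

Passing from distances to gradients through the Lipschitz constant would lose a logarithm. Recursive regularization (Allen-Zhu, 2018; Lan et al., 2023) avoids the loss.

**Lemma 4.** *Suppose that, uniformly in $\sigma\ge0$, type $(\mu+\sigma,L+\sigma,B)$ has a halving routine of cost $O(Q(\mu+\sigma,L+\sigma,B))$. Then $\epsilon$-solutions for type $(\mu,L,B)$ can be found at cost $O(Q(\mu,L,B)\log\frac1\epsilon)$.*

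### 3.3. Implicit gradient adjustment

Regularization by $\gamma=\mu+256B$ makes any game nearly potential. We use it inside the hybrid proximal extragradient step of Solodov & Svaiter (1999).

> **Algorithm 1** Implicit gradient adjustment, one step
>
> **Input:** a point $c$.
> Using lemmas 3 and 4, find a $\frac15$-solution $v$ from $c$ for the field $\xi^c(w)=\xi(w)+\gamma(w-c)$.
> **Output:** $c^+=c-\xi(v)/\gamma$.

To see the connection with SGA, put $\lambda=1/\gamma$ and take an affine field with $S=0$. An exact inner solve then gives
$$\xi(v)=(I+\lambda A)^{-1}\xi(c)=\xi(c)+\lambda A^\top\xi(c)+O(\lambda^2).$$
Unlike the threshold in proposition 1, this $\lambda$ does not shrink as $L$ grows.

**Theorem 5** (upper bound). *For every game of type $(\mu,L,B)$, every starting point and every $\epsilon\in(0,\frac12]$, an $\epsilon$-solution can be found deterministically at cost $O(Q(\mu,L,B)\log\frac1\epsilon)$. The same holds for every vector field of this type.*

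*Proof.* The field $\xi^c$ has type $(\mu+\gamma,L+\gamma,B)$, so lemma 3 applies to it and to all its regularizations. By lemma 4, one step of algorithm 1 costs $O(\sqrt{(L+B)/\gamma})$.

Let $p$ be the zero of $\xi^c$. Then $\|v-p\|\le\frac15\|c-p\|$, so $\|c-p\|\le\frac54\|c-v\|$. Since $\mu\le\gamma$,
$$\|c^+-v\|=\|\xi^c(v)\|/\gamma\le\tfrac25\|c-p\|\le\tfrac12\|c-v\|.$$
Expanding squares gives
$$\begin{aligned}\|c^+-w^*\|^2-\|c-w^*\|^2&=\|c^+-v\|^2-\|c-v\|^2-\tfrac2\gamma\langle\xi(v),v-w^*\rangle\\&\le-\tfrac34\|c-v\|^2-\tfrac{2\mu}\gamma\|v-w^*\|^2\\&\le-\tfrac{3\mu}{8\gamma}\|c-w^*\|^2.\end{aligned}$$
Thus $O(\gamma/\mu)$ steps form a halving routine, of cost $O(\sqrt{(L+B)\gamma}/\mu)=O(Q)$. This holds for every type, so a second application of lemma 4 completes the proof. $\square$

### 3.4. Players with different curvatures

Kovalev & Gasnikov (2022) balance the two players of a zero-sum game by a partial conjugation. Using theorem 5 as the inner solver in that reduction removes the extra logarithms from the bound of Wang & Li.

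**Theorem 6.** *In a zero-sum game of type $(\mu_x,\mu_y,L_x,L_y,B)$, for $\epsilon\in(0,\frac12]$, a point with $\|w-w^*\|_\mu\le\epsilon\|w_0-w^*\|_\mu$ can be found at cost $O(Q_2\log\frac1\epsilon)$.*

## 4. Lower bounds

A *local algorithm* chooses query points adaptively, possibly at random. At each query it receives the losses and all their derivatives of all orders. Its queries and output are otherwise unrestricted. Examples include SGA, consensus optimization and Newton's method. We take the origin as the starting point.

**Theorem 7** (lower bound). *There is a universal $c>0$ with the following property. Fix a zero-sum type with $\kappa_x,\kappa_y\ge2$ and $B>0$. Let $\epsilon\in(0,\frac12]$ and $T\le cQ_2\log\frac1\epsilon$. Then there is a $C^\infty$ game of this type such that, after independent uniformly random rotations of the two players' coordinates, the output $\hat w$ of any local algorithm making $T$ queries satisfies*
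$$\|\hat w-w^*\|_\mu>\epsilon\|w^*\|_\mu$$
*with probability at least $0.9$.*

Taking equal curvatures shows that theorem 5 is optimal. This holds for every $n\ge2$, because dividing one player's coordinates among several players with the same loss leaves $\xi$ unchanged.

For the proof, use the normalization of section 2.3, and set $\nu_x=\frac32\mu_x$ and $\nu_y=\frac32\mu_y$. Both are at most $\frac34L$.

### 4.1. Chains

We use the zero-chains of Nesterov (2004) and Carmon et al. (2020), with one coordinate per player at each site.

**Definition 3.** A smooth function $f(z_0,\dots,z_N)$, with $z_j=(x_j,y_j)\in\mathbb R^2$, is a **chain** if, for each $j\ge1$,
$$z_{j-1}=z_j=\dots=z_N=0\quad\Longrightarrow\quad\nabla_{z_j}f(z)=0.$$
It is **admissible** if it has type $(\nu_x,\nu_y,L',L',B')$ for some $L'<L$ and $B'<B$.

Gradient descent on a chain uncovers one site per step. The next lemma extends this limitation to all local algorithms.

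**Lemma 8** (hiding a chain). *Let $\bar z_0,\bar z_1,\dots$ be nonzero vectors in $\mathbb R^2$ with $\bar z_{j+m}=r\bar z_j$, where $0<r<1$. Suppose there are admissible chains $f_N$, for a sequence $N\to\infty$, with $\|\nabla f_N(\bar z_0,\dots,\bar z_N)\|\to0$. Then the conclusion of theorem 7 holds for every $T$ with $r^{\lceil T/m\rceil}>\epsilon$.*

We call $\bar z$ the *profile* and $\Lambda=m/\log(1/r)$ its *decay length*. The two known lower bounds come from versions of the following examples. Both have $m=1$, and both use $\log^2(1/r)\le r+r^{-1}-2$. In each, $\alpha$ and $\beta$ are chosen to cancel the gradient at site $0$. The gradient at the profile then vanishes except at site $N$, where it is $O(r^N)$.

**Example 1** (potential chain). Take
$$f_N=\tfrac L{64}\sum_{j=1}^N(x_{j-1}-x_j)^2+\tfrac{\nu_x}2\|x\|^2-\tfrac{\nu_y}2\|y\|^2+\alpha x_0+\beta y_0 .$$
It is admissible with $L'=\frac78L$ and $B'=0$. The profile is $\bar z_j=(r^j,0)$, where $r+r^{-1}-2=32\nu_x/L$. Hence $\Lambda^2\ge L/(32\nu_x)$.

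**Example 2** (Hamiltonian chain). Take
$$f_N=-\tfrac B3\sum_{j=1}^Nx_j(y_{j-1}-y_j)+\tfrac{\nu_x}2\|x\|^2-\tfrac{\nu_y}2\|y\|^2+\alpha x_0+\beta y_0 .$$
It is admissible with $L'=\frac34L$ and $B'=\frac23B$. The profile is $\bar z_j=r^j\big(1,\frac{B(1-r)}{3\nu_y}\big)$, where $r+r^{-1}-2=9\nu_x\nu_y/B^2$. Hence $\Lambda^2\ge B^2/(9\nu_x\nu_y)$.

### 4.2. A link that hides its far end

The plan is to insert about $\sqrt{L/B}$ stiff springs between consecutive sites of example 2. Inner chains were used similarly for nonconvex problems by Li et al. (2021). The difficulty here is that a bilinear link reveals its far end at once, bypassing the springs. We need a link that acts like a bilinear one at the profile, exerts no force on a far end that is still zero, and permits convexity–concavity.

For $\delta\ge0$, let $P$ be an antiderivative of
$$P'(t)=\tfrac12\big(t+\sqrt{t^2+\delta^2}-\delta\big).$$
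Then $P'(0)=0$ and $P'(t)-P'(-t)=t$. Also $|P'(t)|\le\delta/2$ for $t\le0$. If $\delta>0$, then $P$ is smooth and $0\le P''\le1$.

Given a near end $(u,v)$ and a far end $(u',v')$, put $a=u-u'$, $b=v-v'$ and $e=a-b$. The **link** is
$$g(u,v,u',v')=P(e-u')-P(-e-v')+3P(-e)-\tfrac12e^2-\tfrac12a^2-u'b.$$

**Lemma 9.** *The link has the following properties.*

1. *If $u'=v'=0$, then $\partial_{u'}g=\partial_{v'}g=0$. Also $\nabla g(0)=0$.*
2. *If $0\le e\le u'$ and $v'\ge0$, then $\nabla g=(-e-a,\ e-u',\ 2e,\ u'-e)+O(\delta)$.*
3. *For $\delta>0$, the function $g+\frac32a^2-\frac32b^2$ is convex in $(u,u')$ and concave in $(v,v')$. The two corresponding diagonal blocks of $\nabla^2g$ have norm at most $7$, and the mixed block has norm at most $12$.*

*Proof.* Let subscripts $1,2,3$ denote evaluation at $e-u'$, $-e-v'$ and $-e$ respectively. Then
$$\begin{aligned}\partial_ug&=P_1'+P_2'-3P_3'-e-a,&\partial_{u'}g&=-2P_1'-P_2'+3P_3'+2e,\\\partial_vg&=-P_1'-P_2'+3P_3'+e-u',&\partial_{v'}g&=P_1'+2P_2'-3P_3'-e+u'.\end{aligned}$$
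If $u'=v'=0$, then $P_2'=P_3'=P_1'-e$. Together with $P'(0)=0$, this gives part 1. In part 2 all three arguments are nonpositive, so each $P_i'$ is $O(\delta)$.

For part 3, use dots for displacements. The two diagonal Hessian forms are
$$P_1''(\dot u-2\dot u')^2+(3P_3''-P_2''-2)\dot a^2\qquad\text{and}\qquad-P_2''(\dot v-2\dot v')^2+(P_1''+3P_3''-1)\dot b^2.$$
The coefficient of $\dot a^2$ lies in $[-3,1]$, and that of $\dot b^2$ lies in $[-1,3]$. This gives convexity–concavity and the bound $5+2=7$. The mixed form is
$$-P_1''(\dot u-2\dot u')\dot b+P_2''\dot a(\dot v-2\dot v')+(1-3P_3'')\dot a\dot b-\dot u'\dot b,$$
whose norm is at most $2\sqrt{10}+4+\sqrt2<12$. $\square$

By part 3, the link fails to be convex–concave only through the differences $a$ and $b$. Springs control exactly those differences.

### 4.3. The mixed chain

Scale the loss so that $B=25$.

**Proposition 10.** *If $L\ge28$ and $\nu_y\le\frac1{28}$, then the hypotheses of lemma 8 hold with*
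$$m=\lfloor\sqrt{L/28}\rfloor,\qquad r=\frac1{1+h},\qquad h=4\sqrt{\nu_x\nu_y}\le\frac17 .$$

*Proof.* Let $N=Km$, and call site $j$ a *hub* if $m$ divides $j$. Set $(u_j,v_j)=(x_j,y_j)$ at hubs and $(u_j,v_j)=\sqrt m\,(x_j,y_j)$ elsewhere. Define
$$\begin{aligned}f_N={}&\sum_{k=1}^Kg\big(u_{(k-1)m},v_{(k-1)m},u_{km},v_{km}\big)+\frac{3m}2\sum_{j=1}^N\big[(u_{j-1}-u_j)^2-(v_{j-1}-v_j)^2\big]\\&+\frac12\sum_{j=0}^N\big(p_jx_j^2-q_jy_j^2\big)+\alpha x_0+\beta y_0 .\end{aligned}$$
The terms of the second sum are the springs. The numbers $p_j\in[\nu_x,1]$, $q_j\in[\nu_y,1]$, $\alpha$, $\beta$ and $\delta>0$ are chosen below.

*Chain property.* Suppose $z_{j-1}=\dots=z_N=0$ with $j\ge1$. The springs and diagonal terms have zero gradient at site $j$. If $j$ is a hub, the link ending there has zero far end, and any link starting there has all arguments zero. By lemma 9(1), neither contributes.

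*Admissibility.* By Cauchy–Schwarz, the springs in block $k$ contribute
$$3m\sum_{j=(k-1)m+1}^{km}(\dot u_{j-1}-\dot u_j)^2\ge3(\dot u_{(k-1)m}-\dot u_{km})^2$$
to the Hessian form in $x$. The same holds in $y$ with the sign reversed. By lemma 9(3), the links and springs together are convex–concave, so the diagonal terms supply the moduli $\nu_x$ and $\nu_y$.

Each hub belongs to at most two links, and $\|\dot u\|^2\le m\|\dot x\|^2$, with the same bound for $\dot v$. The diagonal Hessian blocks therefore have norm at most $14+12m^2+1\le27m^2<L$. The mixed block has norm at most $24<B$.

*The profile.* Let $\tau=\sqrt{\nu_x/\nu_y}\le1$, so that $\tau h=4\nu_x$ and $h/\tau=4\nu_y$. For $s\in[0,1]$ and $\nu\in\{\nu_x,\nu_y\}$, put
$$\pi_\nu(s)=1+h(1-s)-\tfrac\nu3s(1-s)\in[\tfrac12,2].$$
For $j=(k-1)m+i$ with $k\ge1$ and $0\le i\le m$, set
$$\bar u_j=r^k\pi_{\nu_x}(i/m),\qquad\bar v_j=\tau r^k\pi_{\nu_y}(i/m).$$
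The two definitions at a hub agree because $r(1+h)=1$. Also $\bar z_{j+m}=r\bar z_j$. We first take $\delta=0$ and choose $p_j,q_j$ so that the gradient at the profile vanishes for $0<j<N$.

At a non-hub in block $k$, the springs contribute $-2\nu_xr^k/m$ to $\partial_{u_j}f_N$, and the diagonal term contributes $p_j\bar u_j/m$. The computation for $v_j$ is the same up to sign and the factor $\tau$. So we take
$$p_j=\frac{2\nu_x}{\pi_{\nu_x}(i/m)}\in[\nu_x,4\nu_x],\qquad q_j=\frac{2\nu_y}{\pi_{\nu_y}(i/m)}\in[\nu_y,4\nu_y].$$

Link $k$ has $u'=r^k$, $v'=\tau r^k$, $a=hr^k$ and $e=(1-\tau)hr^k$, so lemma 9(2) applies. Put $\theta=(1+r)(1-\frac1m)\in[0,2]$, and recall that $1-r=hr$. At an interior hub $j=km$, the contributions to the gradient, divided by $r^k$, are:

| | two links | two springs | diagonal |
|---|---|---|---|
| $\partial_{u_j}$ | $-\tau h+(2-\tau)h^2r$ | $\theta\nu_x-3h^2r$ | $p_j$ |
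| $\partial_{v_j}$ | $hr(1-(1-\tau)h)$ | $\tau(3h^2r-\theta\nu_y)$ | $-\tau q_j$ |

Both rows sum to zero if
$$p_j=(4-\theta)\nu_x+(1+\tau)h^2r,\qquad q_j=\big(4r(1-(1-\tau)h)-\theta\big)\nu_y+3h^2r.$$
Since $r(1-h)\ge\frac34$, we have $p_j\ge\nu_x$ and $q_j\ge\nu_y$. Both are at most $4\nu_y+3h^2<1$. Use these values at the end hubs too, and choose $\alpha,\beta$ to cancel the gradient at site $0$.

For $\delta=0$, only site $N$ has nonzero gradient, and it is $O(r^K)$. Finally take $\delta=1/K$. By lemma 9(2), this changes the gradient by $O(\delta\sqrt K)$ in norm. Both errors tend to zero as $K\to\infty$. $\square$

*Proof of theorem 7.* Examples 1 and 2 give $\Lambda^2$ at least a constant times the first and second terms of the sum in (4). When proposition 10 applies, it gives $\Lambda\ge m/h$, so $\Lambda^2$ is at least a constant times the third term, $LB/(\mu_x\mu_y)$.

When it does not apply, either $L<\frac{28}{25}B$ or $B<700\nu_y$. The third term is then at most a constant times the second or the first, respectively. In all cases, one of the three constructions has $\Lambda\ge2cQ_2$ for a universal $c>0$.

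Each construction has $m=1$ or $r\ge\frac78$. Hence $T\le\frac12\Lambda\log\frac1\epsilon$ implies $r^{\lceil T/m\rceil}\ge\frac78\sqrt\epsilon>\epsilon$, and lemma 8 applies. $\square$

### 4.4. Semidefinite games

Stability in the sense of Balduzzi et al. requires only $S\succeq0$. The optimal rate in this case follows.

**Corollary 11.** *Let $L,B>0$ and $0<\epsilon\le LR/4$. Consider games of type $(0,L,B)$ with a fixed point within a known distance $R$ of the origin. The number of queries needed to find $w$ with $\|\xi(w)\|\le\epsilon$ is*
$$\Theta\left(\sqrt{\frac{LR}\epsilon}+\frac{R\sqrt{B(L+B)}}\epsilon\right).$$

*Proof.* For the upper bound, let $\mu=\epsilon/(2R)$. By (1), the zero of $\xi(w)+\mu w$ has norm at most $R$. A $\frac12$-solution for this field from the origin satisfies $\|\xi(w)+\mu w\|\le\frac12\mu R$ and $\|w\|\le\frac32R$. Hence $\|\xi(w)\|\le\epsilon$, and theorem 5 gives the cost.

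For the lower bound, apply theorem 7 with accuracy $\frac12$ and $\mu_x=\mu_y=2\epsilon/R$. Replace $f$ by $s^2f(\cdot/s)$, which preserves the type, with $s$ chosen so that $\|w^*\|=R$. Then $\|\xi(w)\|\le\epsilon$ forces $\|w-w^*\|\le R/2$. $\square$

## 5. Discussion

The three numbers $\mu$, $L$ and $B$ determine the worst-case cost of finding a stable fixed point, but the costs of the two components do not add. When $\mu\le B\le L$, the algorithm takes about $B/\mu$ steps to overcome rotation and pays $\sqrt{L/B}$ for each. The mixed chain shows that the second cost cannot be shared across steps. Hessian-vector products, and higher derivatives too, do not improve the worst case.

Further structure can help. Quadratic zero-sum games are easier, and so are games supplied with a splitting. It remains open how the interaction term depends on a bound for the third derivatives. A single-loop method that attains theorem 5 without knowing the type would also be useful.

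# APPENDIX

## A. Proofs

**Proof of lemma 3.** Translate so that $w^*=0$. Since $s_k=k(k+1)/(4L)$, we have $6\le N=O(\sqrt{L/\mu})$ and $s_N=\frac{N+1}{N-1}s_{N-1}\le16/\mu$.

Let $R=\max_{0\le k\le N}\|z_k\|$. All iterates are convex combinations of the $z_k$, so they have norm at most $R$. With $g=\xi(v_k)$, lemma 2 gives
$$\begin{aligned}\phi(w_k)-\phi(v_k)&\le\langle g,w_k-v_k\rangle+\tfrac L2\|w_k-v_k\|^2+BR\|w_k-v_k\|,\\\phi(v_k)-\phi(w_{k-1})&\le\langle g,v_k-w_{k-1}\rangle+BR\|v_k-w_{k-1}\|,\\\phi(v_k)&\le\langle g,v_k\rangle.\end{aligned}$$
Add these with weights $s_k$, $s_{k-1}$ and $a_k$, and use
$$s_k(w_k-v_k)=a_k(z_k-z_{k-1}),\qquad s_k(v_k-w_{k-1})=a_k(z_{k-1}-w_{k-1}),\qquad La_k^2\le s_k.$$
The result is
$$\begin{aligned}s_k\phi(w_k)-s_{k-1}\phi(w_{k-1})&\le a_k\langle g,z_k\rangle+\tfrac12\|z_k-z_{k-1}\|^2+4BR^2a_k\\&=\tfrac12\|z_{k-1}\|^2-\tfrac12\|z_k\|^2+4BR^2a_k.\end{aligned}$$
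Since $4Bs_N\le\frac14$, summing shows that for all $k\le N$,
$$s_k\phi(w_k)+\tfrac12\|z_k\|^2\le\tfrac12\|w_0\|^2+\tfrac14R^2.$$
As $\phi\ge0$, the index attaining $R$ gives $R^2\le2\|w_0\|^2$. The index $N$ and (2) then give $4\|w_N\|^2\le s_N\phi(w_N)\le\|w_0\|^2$. $\square$

**Proof of lemma 4.** First apply the halving routine $\lceil\log_2\frac1\epsilon\rceil$ times. Rename the result $w_0$ and put $R=\|w_0-w^*\|$. It remains to find a point with $\|\xi\|\le\mu R$ at cost $O(Q)$.

Let $M=L+B$, and let $K$ be the least integer with $4^K\ge3M/\mu$. Set $\xi_0=\xi$. For $0\le s<K$, obtain $w_{s+1}$ from $w_s$ by two halvings for $\xi_s$, and define
$$\xi_{s+1}(w)=\xi_s(w)+2^s\mu(w-w_{s+1}).$$
Thus $\xi_s$ has type $(2^s\mu,\ L+(2^s-1)\mu,\ B)$. Let $p_s$ be its zero. By (1) and induction, for $s\ge1$,
$$\|w_s-p_s\|\le4^{-s}R\qquad\text{and}\qquad\|p_s-p_{s-1}\|\le4^{-s}R.$$
Hence $\|p_K-w_s\|\le\frac434^{-s}R$. Since $\xi_K(p_K)=0$,
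$$\|\xi(w_K)\|\le M\|w_K-p_K\|+\sum_{s=1}^K2^{s-1}\mu\|p_K-w_s\|\le\tfrac13\mu R+\tfrac23\mu R.$$

For $s<K$ we have $2^s\mu\le\sqrt{3M\mu}\le2M$. The value of $Q$ for the type of $\xi_s$ is therefore at most $\sqrt3\,2^{-s/2}Q(\mu,L,B)$, and the costs sum to $O(Q)$. $\square$

**Proof of theorem 6.** Scale $f$ so that $\mu_y=1$ and $\mu_x=q\le1$. Define
$$\Psi(w)=f(w)+\tfrac12\|\nabla_yf(w)\|^2,\qquad\Gamma(w)=\big(x,\ y+\nabla_yf(w)\big).$$
Note that $\Gamma(w^*)=w^*$. The partial conjugation of Kovalev & Gasnikov amounts to the inequality
$$\Psi(w')\ge\Psi(w)+\langle\nabla f(w),\Gamma(w')-\Gamma(w)\rangle+\tfrac12\|\Gamma(w')-\Gamma(w)\|_\mu^2.\tag{5}$$
To verify it, bound $f(x',y)$ below by strong convexity at $w$ and above by strong concavity at $w'$. This gives
$$f(w')\ge f(w)+\langle\nabla_xf(w),x'-x\rangle+\tfrac q2\|x'-x\|^2+\langle\nabla_yf(w'),y'-y\rangle+\tfrac12\|y'-y\|^2.$$
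Adding $\frac12\|\nabla_yf(w')\|^2$ and completing the square yields (5).

*Inner step.* Given $c=(c_x,c_y)$, the field
$$\zeta(w)=\big(\nabla_xf+x-c_x,\ -\nabla_yf-\tfrac12(y-c_y)\big)$$
has type $(\frac12,L+1,B)$. Theorem 5 finds a $\frac16$-solution $w$ from $c$ at cost $O(\sqrt{(L+B)(1+B)})$. If $p$ is the zero of $\zeta$, then $\|c-p\|\le\frac65\|w-c\|$, so $\|\zeta(w)\|\le\frac1{10}\|w-c\|$.

Put $E=\Gamma(w)-c+\nabla f(w)$. Then $E=(\zeta_x,-2\zeta_y)$ and $w-c=E-(\nabla_xf,2\nabla_yf)$, so
$$5\|E\|\le\|w-c\|\le\|E\|+2\|\nabla f(w)\|.$$
Thus $\|E\|\le\frac12\|\nabla f(w)\|$, which implies
$$\langle\nabla f(w),\Gamma(w)-c\rangle\le-\tfrac12\|\nabla f(w)\|^2.\tag{6}$$

*Outer loop.* We accelerate as in Monteiro & Svaiter (2013). Let $a_k=qk/2$, $s_k=qk(k+1)/4$ and $z_0=w_0$. At step $k$, obtain $w_k$ from the inner step with center
$$c_k=\frac{s_{k-1}\Gamma(w_{k-1})+a_kz_{k-1}}{s_k}.$$
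Then set $g_k=\nabla f(w_k)$ and $z_k=z_{k-1}-a_k(g_{k,x}/q,\ g_{k,y})$.

Write $\Delta_k=\Psi(w_k)-\Psi(w^*)$. Apply (5) at $w=w_k$, once with $w'=w_{k-1}$ and once with $w'=w^*$, and then apply (6):
$$\begin{aligned}s_k\Delta_k-s_{k-1}\Delta_{k-1}&\le s_k\langle g_k,\Gamma(w_k)-c_k\rangle+a_k\langle g_k,z_{k-1}-w^*\rangle\\&\le\tfrac12\big(a_k^2/q-s_k\big)\|g_k\|^2+\tfrac12\|z_{k-1}-w^*\|_\mu^2-\tfrac12\|z_k-w^*\|_\mu^2.\end{aligned}$$
Since $a_k^2/q\le s_k$, summing gives $s_N\Delta_N\le\frac12\|w_0-w^*\|_\mu^2$. Inequality (5) at $w=w^*$ gives $\Delta_N\ge\frac12\|\Gamma(w_N)-w^*\|_\mu^2$.

For $N=\lceil4/\sqrt q\rceil$ we have $s_N\ge4$, so $\Gamma(w_N)$ has at most half the error of $w_0$. By (4), this costs $O(Q_2)$. Repeat $\lceil\log_2\frac1\epsilon\rceil$ times. $\square$

**Proof of lemma 8.** The random embedding follows Woodworth & Srebro (2016) and Carmon et al. (2020). We add a cutoff that varies slowly on a logarithmic scale. It makes the loss independent of distant sites while barely changing the Hessian bounds.

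The infinite profile satisfies $\|\bar z_{\ge T}\|_\mu\ge r^{\lceil T/m\rceil}\|\bar z\|_\mu$, where $\bar z_{\ge T}$ retains the sites $j\ge T$. We can therefore fix $N\ge T$ and $f=f_N$ so that the truncated profile, still written $\bar z$, satisfies
$$\|\bar z_{\ge T}\|_\mu>\epsilon\|\bar z\|_\mu+2\Delta,\qquad\Delta:=\|\nabla f(\bar z)\|/\sqrt{\mu_x}.\tag{7}$$
Below, constants $C$ may depend on these fixed data, but not on the dimension $d$, the point $W$, or the parameter $\eta\in(0,1]$.

*Construction.* Let $U,V$ be independent uniformly random $d\times(N+1)$ matrices with orthonormal columns, indexed $0,\dots,N$. For $W=(X,Y)\in\mathbb R^d\times\mathbb R^d$, put $x=U^\top X$, $y=V^\top Y$ and $z_j=(x_j,y_j)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For $j=N,\dots,1$ in turn, define
$$\rho_j^2=\|z_{j-1}\|^2+\|z_j\|^2+\sum_{i>j}\|D_i\|^2,\qquad\chi_j=\chi\Big(\eta\log\frac{\rho_j^2}{1+\|W\|^2}\Big),\qquad D_j=\chi_jz_j.$$
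Set $\chi_j=0$ where $\rho_j=0$. It vanishes near such points, so $D_j$ is smooth. Also set $\chi_0=1$ and $D_0=z_0$.

The function $f^\circ=f-\frac{\nu_x}2\|x\|^2+\frac{\nu_y}2\|y\|^2$ is a convex–concave chain with bounded Hessian. The hard game is
$$F(W)=f^\circ(D(W))+\tfrac{\nu_x}2\|X\|^2-\tfrac{\nu_y}2\|Y\|^2.$$
It depends only on $U^\top X$, $V^\top Y$, $\|X\|$ and $\|Y\|$, so it is a random rotation of one fixed game.

*The type of $F$.* Primes denote derivatives in $W$. We claim that, wherever $\rho_j>0$,
$$\|D_j'-\chi_jz_j'\|\le C\eta,\qquad\|D_j''\|\le C\eta/\rho_j.\tag{8}$$
Assume this for all $i>j$. Since $\|D_i\|\le\rho_i$, both $\|D_i'\|$ and $\|D_i\|\,\|D_i''\|$ are at most $C$. Hence $\rho_j^2$ has gradient at most $C\rho_j$ and Hessian at most $C$ in norm. Because $\rho_j\le\|W\|$, the logarithm in the definition of $\chi_j$ has gradient at most $C/\rho_j$ and Hessian at most $C/\rho_j^2$. It follows that $\|\chi_j'\|\le C\eta/\rho_j$ and $\|\chi_j''\|\le C\eta/\rho_j^2$. The product rule and $\|z_j\|\le\rho_j$ now give (8), completing the downward induction.

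The chain property and the Hessian bound for $f^\circ$ give, for $j\ge1$,
$$\|\nabla_{z_j}f^\circ(D)\|\le C\|(D_{j-1},\dots,D_N)\|\le C\rho_j.$$
This cancels the factor $1/\rho_j$ in (8). By the chain rule,
$$\big\|\nabla^2(f^\circ\circ D)-G^\top\nabla^2f^\circ(D)\,G\big\|\le C\eta,$$
where $G$ is block diagonal with blocks $\operatorname{diag}(\chi_j)U^\top$ and $\operatorname{diag}(\chi_j)V^\top$. Both blocks are contractions, so $F$ satisfies the Hessian bounds of $f$ up to $C\eta$. Admissibility leaves strict slack in every bound. For small $\eta$, the game $F$ therefore has type $(\mu_x,\mu_y,L,L,B)$.

*The fixed point.* Let $\bar W=(U\bar x,V\bar y)$. Since $\bar z_N\ne0$, for small $\eta$ we have $\|\bar z_N\|^2>e^{-1/\eta}(1+\|\bar z\|^2)$. Then $\chi_N=1$ near $\bar W$. As $\rho_j\ge\|D_N\|$, every $\chi_j$ equals $1$ there. Thus $\|\nabla F(\bar W)\|=\|\nabla f(\bar z)\|$. By strong convexity–concavity, the fixed point $W^*$ of $F$ satisfies
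$$\|W^*-\bar W\|_\mu\le\Delta.\tag{9}$$

*What the algorithm learns.* For $0\le t\le T$, define the open set
$$\Omega_t=\big\{W:\ \|z_i\|^2<\tfrac12e^{-2/\eta}(1+\|W\|^2)\text{ for all }i\ge t\big\}.$$
On $\Omega_t$, downward induction gives $D_j=0$ for all $j>t$. So $F$ agrees there with the function $F_t$ obtained by setting those $D_j$ to zero throughout the construction. The function $F_t$ involves only columns $0,\dots,t$ of $U$ and $V$.

Fix the algorithm's random seed. Consider a modified run in which the query $W^t$, for $0\le t<T$, is answered using $F_t$. Call its output $W^T$. For each $t\le T$, the point $W^t$ depends only on the columns before $t$. Conditional on those columns, each remaining column is uniform on the unit sphere of a subspace of dimension $d-t$. Hence, for $i\ge t$,
$$\mathbb E\,\frac{\|z_i(W^t)\|^2}{1+\|W^t\|^2}\le\frac1{d-N}.$$
By Markov's inequality and a union bound, $W^t\in\Omega_t$ for all $t\le T$, except with probability at most $2e^{2/\eta}(N+1)^2/(d-N)$. On this event every answer equals the true answer, so the modified and true runs coincide.

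*Conclusion.* Suppose this event occurs and $\|W^T-W^*\|_\mu\le\epsilon\|W^*\|_\mu$. By (9),
$$\|W^T-\bar W\|_\mu\le\epsilon\|\bar z\|_\mu+2\Delta.$$
In particular $\|W^T\|\le C$. Since $W^T\in\Omega_T$, projecting onto the columns $i\ge T$ gives
$$\|W^T-\bar W\|_\mu\ge\|\bar z_{\ge T}\|_\mu-Ce^{-1/\eta}.$$
For small $\eta$, these two bounds contradict (7). Fix $\eta$ small enough for this and the earlier steps, and then take $d$ so large that the exceptional probability is at most $0.1$. $\square$
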